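# ONE POLICY POOL FOR EVERY MECHANISM: EXACT EQUILIBRIA OF ZERO-SUM MARKOV GAMES WITH PUBLIC LOGIT SHOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizing the rules of a Markov game requires equilibria at many parameter values. Practical methods compute them on a small pool of policies that is updated as the parameters move. We show that one small pool can be exact for all parameter values at once. Consider a two-player zero-sum game with finite policy sets and payoffs in $[-1,1]$ that are $L$-Lipschitz in $d$ mechanism parameters. Give each policy an independent Gumbel bonus of scale $1/\lambda$. These are the shocks behind logit quantal response, but here they are drawn once and made public. We prove that some pool of expected size $O(\lambda^2)\,O(L\lambda^9)^d$ has exactly the same Nash equilibria as the full shocked game, for every mechanism. It therefore gives the same objective, gradients and global optima. The bound does not depend on the number of policies, states or actions. We also give an algorithm that finds such a pool, using an oracle that samples a logit response and reports its normalizing constant. With probability $1-\beta$ it makes $(2dL\lambda/\beta)^{O(d)}$ queries. For fixed $d$, the pool size is optimal in $\lambda$ up to the constant in the exponent. The proofs rest on a dimension-free isolation theorem for the supports of approximate equilibria.

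## 1 INTRODUCTION

A designer who tunes the transitions or rewards of a Markov game must predict how the players will respond, and the policy space is usually too large to search. The ECMPO framework (Anonymous, 2027) grows a restricted policy set with PSRO (Lanctot et al., 2017), solves the restricted game, and differentiates its quantal response equilibrium (QRE). It updates the set after each parameter step. Its gradient guarantee assumes a payoff gap between retained and omitted policies and a contracting response map, and its constant grows with the number of omitted policies. It also leaves open how many policies the whole optimization will need.

We ask whether a small pool can replace the full game across the entire design space. For the two usual solution concepts, an exact replacement is impossible. A QRE gives positive probability to every policy. Nash equilibria can use arbitrarily many different policies as a single parameter varies (Proposition 2).

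The answer changes when the logit shocks are public. In a QRE, each player privately draws a Gumbel bonus for every policy (McKelvey & Palfrey, 1995). We draw the same bonuses once, reveal them to both players, and study Nash equilibria of the resulting game. This is a different solution concept from QRE, and our results concern it alone.

Our contributions are threefold. They hold for two-player zero-sum games with finite policy sets and bounded payoffs that are Lipschitz in the parameters.

- **Isolation.** In expectation, only a constant number of supports carry a profile whose played policies all have regret at most $c\lambda^{-9}$, however large the game is (Theorem 1).
- **A universal pool.** One pool, of expected size independent of the policy space, reproduces all equilibria of all mechanisms exactly (Theorem 2). No policy gap or contraction is assumed.
- **Finding the pool.** A continuation algorithm builds such a pool from logit-response queries. With high probability their number is bounded independently of the policy space (Theorem 3). Global mechanism optimization then needs no further access to the full game. We bound queries, not the computation between them.

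## 2 RELATED WORK

**Mechanism Parameter Optimization** Ling et al. (2018) differentiate through the QRE of a zero-sum game. Wang et al. (2023) and Zheng et al. (2026) optimize over entropy-regularized equilibria of zero-sum Markov games. These methods, like ECMPO, are local. Without regularization, bilevel linear programming is NP-hard even with one upper-level variable (Sugishita & Carvalho, 2025).

**Restricted Policy Sets** Zero-sum games have approximate equilibria of logarithmic support (Althöfer, 1994; Lipton & Young, 1994), and approximate smooth equilibria have support independent of the game size (Daskalakis et al., 2023). Combined with a parameter net, these results give small pools with small regret. They do not preserve exact equilibria or their derivatives. Double oracle can need exponentially many iterations (Zhang & Sandholm, 2024), and with ordinary best-response oracles the cost must grow polynomially in the number of policies (Hazan & Koren, 2016). Dziwoki & Horčík (2025) avoid this barrier for approximate equilibria of one game by redrawing Gumbel bonuses at each iteration.

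**Smoothed Analysis** The closest results bound the number of optimal bases along a one-parameter family of linear programs with a fixed constraint matrix (Spielman & Teng, 2004; Bach & Huiberts, 2025). Kelner & Spielman (2006) and Bach et al. (2025) do this without perturbing the matrix. Anagnostides & Sandholm (2024) bound the condition number of one zero-sum game under Gaussian noise. All these bounds grow polynomially with the dimension. Ours is dimension-free and allows the whole payoff matrix to move with several parameters.

We borrow the idea of isolation from Beier & Vöcking (2006) and of counting witnesses from Moitra & O'Donnell (2012). Integrating over candidate supports is standard for random games (McLennan & Berg, 2005). Generating Gumbel variables lazily from a Poisson process follows Maddison et al. (2014).

## 3 PROBLEM SETTING

Throughout, $\lambda,L,d\ge1$, and $C,c>0$ denote absolute constants that may change between occurrences.

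**Parameterized Game** The players have disjoint finite policy sets $\Pi_1,\Pi_2$, with union $\Pi$. The designer chooses $\theta$ in a compact set $\Theta\subseteq[0,1]^d$, which may be discrete. Under policies $(a,b)$, player 1 has expected return $A_{ab}(\theta)\in[-1,1]$ and player 2 has its negative. We assume
$$|A_{ab}(\theta)-A_{ab}(\theta')|\le L\|\theta-\theta'\|_\infty .$$
Nothing else about the underlying Markov game is used.

**Public Logit Shocks** A player who uses policy $a$ also receives $\xi_a$. The shocks are independent, satisfy $\Pr(\xi_a\le s)=\exp(-e^{-\lambda s})$, and are the same for all $\theta$. A profile is a vector $z=(x,y)\in Z=\Delta(\Pi_1)\times\Delta(\Pi_2)$. The payoffs of the policies against $z$ are
$$g(z)=\xi-Mz,\qquad M=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix}.$$
The *regret* of $a\in\Pi_i$ is $w_a(z)=\max_{b\in\Pi_i}g_b(z)-g_a(z)$, and $a$ is a *best response* if $w_a(z)=0$. The *gap* is $G(z)=\sum_a z_aw_a(z)$, and $z$ is an *equilibrium* if $G(z)=0$.

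If one player has a single policy, the other's equilibrium choice has exactly the logit law. In general, an equilibrium is an $\varepsilon$-Nash equilibrium of the unshocked game, where $\varepsilon$ is the range of the shocks. Its expectation is $O(\log|\Pi|/\lambda)$, the same order as the standard bound for a QRE.

We use three elementary facts.

- **(F1)** Replacing $(A,z)$ by $(A',z')$ changes each regret by at most $2(\|A-A'\|_{\max}+\|z-z'\|_1)$.
- **(F2)** Since $M$ is skew-symmetric, $\sum_a z_aw_a(z')+\sum_a z'_aw_a(z)=G(z)+G(z')$.
- **(F3)** The equilibria form a nonempty compact convex set.

**Mechanism Optimization and Exact Pools** The designer minimizes $F(z,\theta)=\mathbb E_{\pi\sim z}f(\pi,\theta)$ over $\theta$ and the equilibria $z$ at $\theta$. A *pool* $\mathcal P\subseteq\Pi$ defines a restricted game with the same payoffs and shocks. The pool is *exact* if the restricted and full games have the same set of equilibria for every $\theta\in\Theta$. An exact pool preserves the designer's problem for every $f$ and every equilibrium selection rule.

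## 4 EXACT MECHANISM OPTIMIZATION ON A SINGLE POOL

### 4.1 ISOLATION OF EQUILIBRIUM SUPPORTS

A *pattern* is a pair $S\subseteq B\subseteq\Pi$ such that $S$ meets both $\Pi_1$ and $\Pi_2$. It is *$\delta$-active* if some profile supported in $S$ has regret at most $\delta$ on every policy in $B$. The size of $B\setminus S$ measures how close the game is to having ties.

**Theorem 1 (Dimension-Free Isolation):** There are $s_0=C\lambda^2$ and $\delta_0=c\lambda^{-9}$ with the following property. Fix $A\in[-1,1]^{\Pi_1\times\Pi_2}$ and $\mu\in\mathbb R^\Pi$, and use the bonuses $\mu+\xi$. For every $0<\delta\le\delta_0$ and every integer $k\ge0$,
$$\mathbb E\sum_{\substack{(S,B)\ \delta\text{-active}\\ |B\setminus S|\ge k}} e^{(|B|-s_0)_+}\ \le\ C\,(\delta/\delta_0)^k. \tag{1}$$

A union bound over supports cannot give (1), because their number is unbounded. The proof in Appendix A compares all supports with those of one quadratically regularized game, whose support probabilities sum to one. The constants and the exponent 9 are not optimized.

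### 4.2 A UNIVERSAL POOL AND EXACT GRADIENTS

Let $\mathcal P^*$ consist of all policies that are best responses at some equilibrium of some $\theta\in\Theta$.

**Theorem 2 (Universal Pool):** Every pool containing $\mathcal P^*$ is exact, and
$$\mathbb E|\mathcal P^*|\le C\lambda^2(CL\lambda^9)^d .$$
The expected number of distinct equilibrium supports over all of $\Theta$ is at most $C(CL\lambda^9)^d$.

For a set $S$, let $T_S$ be the space of vectors supported in $S$ that sum to zero on each $\Pi_i$. Let $P_S$ be the orthogonal projection onto $T_S$, and put $M_S=P_SM|_{T_S}$.

**Proposition 1 (Exact Gradient)** Fix an interior point $\theta$ near which $A$ is continuously differentiable. Almost surely, the equilibrium is unique and continuously differentiable near $\theta$. Its support $S$ at $\theta$ satisfies $\mathbb E|S|\le C\lambda^2$, and
$$\partial_{\theta_j}z=-M_S^{-1}P_S(\partial_{\theta_j}M)\,z. \tag{2}$$

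Formula (2) reads only payoffs within $S$. Implicit differentiation on an exact pool therefore returns the full-game gradient with no error. Both results are proved in Appendix B.

### 4.3 BUILDING THE POOL BY CONTINUATION

We add a parameter $t\in[0,1]$ for the stakes, so that $p=(t,\theta)$ denotes the game with matrix $tA(\theta)$. All points with $t=0$ are identified. Define
$$D(p,p')=\min\{|t-t'|+L\|\theta-\theta'\|_\infty,\ t+t'\}.$$
This is a metric, and it bounds the largest difference between the two payoff matrices. The distance between $(p,z)$ and $(p',z')$ is $D(p,p')+\|z-z'\|_1$. Put $\rho=\delta_0/4$.

To *clear* a point $(p,z)$, add to $\mathcal P$ every policy with regret at most $2\rho$ there, and add the point to a list $\mathcal Q$. The algorithm has two steps.

1. Put each player's policy of largest shock into $\mathcal P$. This pair is an equilibrium at $t=0$. Clear that point.
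2. While some equilibrium $(p,z)$ of the restricted game lies at distance exactly $\rho$ from $\mathcal Q$, choose one by a fixed rule and clear it. When none remains, return $\mathcal P$.

Only initialization and clearing look outside the pool. They can be done without enumerating the policies or storing all the shocks. A *logit query* specifies $p$, a player $i$, and an opponent mixture over the pool. It returns a sample from the distribution on $\Pi_i$ proportional to $e^{\lambda U_a}$, where $U_a$ is the unshocked payoff of $a$, together with $\sum_{a\in\Pi_i}e^{\lambda U_a}$. The algorithm may read payoffs between policies that have been returned, and it draws the shocks itself.

### 4.4 CORRECTNESS AND QUERY COMPLEXITY

**Theorem 3 (Finding the Pool):** The algorithm terminates and returns an exact pool, with
$$\mathbb E|\mathcal P|\le C\lambda^2(CL\lambda^9)^{d+1}.$$
For every $\beta\in(0,1)$, with probability at least $1-\beta$ it uses at most $(2dL\lambda/\beta)^{Cd}$ logit queries.

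The proof is in Appendix C. Its main step bounds the metric entropy of the set of all equilibria, including the places where the equilibrium jumps.

## 5 CASE STUDY I: ZERO-SUM TRANSITION AND REWARD DESIGN

Consider a partially observable zero-sum Markov game with rewards in $[-1,1]$ and discount $\gamma$, and normalize returns by $1-\gamma$. Suppose the rewards are $L_R$-Lipschitz in $\theta$, and the initial and transition distributions are $L_P$-Lipschitz in $\ell_1$. The law of the history up to time $j$ is then $(j+1)L_P$-Lipschitz. Our results apply to any finite policy class with $L=\max\{1,L_R+L_P/(1-\gamma)\}$.

In the design of dealing probabilities for poker, normalized payoffs are linear in the distribution of the deal. The pool bound then depends on $\lambda$ and the dealing rule, and not on the betting tree.

The dependence on $\lambda$ and $d$ cannot be removed.

**Proposition 2** For $\lambda\ge2$ and every $d$, there is a family with $L=1$ such that, with probability at least $1/2$, every exact pool has at least $\lfloor\lambda/(8d\log\lambda)\rfloor^d$ policies. Without shocks, exact pools can be arbitrarily large even when $d=L=1$.

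## 6 CASE STUDY II: GENERAL-SUM GAMES

Now let player 2 have a payoff matrix $A'(\theta)$ with the same bounds as $A(\theta)$. The rank of $A+A'$ measures the departure from zero-sum (Kannan & Theobald, 2010). As in Adsul et al. (2021), a low-rank term can be treated as extra parameters of a zero-sum game.

**Proposition 3** (a) If $A(\theta)+A'(\theta)$ has rank at most $r$ for all $\theta$, the expected number of policies used in any equilibrium of any mechanism is at most $C\lambda^2(CL\lambda^9)^d(C\lambda^9)^r$.

(b) For $\lambda\ge11$, there is a single general-sum game whose equilibria together use at least $\lfloor e^{\lambda/4}\rfloor$ policies, with probability at least $1/2$.

Part (a) gives a pool containing all equilibria, but it does not exclude extra equilibria of the restricted game. Propositions 2 and 3 are proved in Appendix D.

## 7 CONCLUSION

Under public logit shocks, a $d$-parameter family of zero-sum Markov games reduces exactly to one restricted game. Its size, and the number of logit queries needed to find it, are bounded independently of the policy space. The main limitation is that the algorithm needs exact logit responses and normalizing constants, which can be hard to compute. Extending the guarantee to learned responses, and finding the best exponent of $\lambda$, remain open.

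## REFERENCES

B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel. Fast algorithms for rank-1 bimatrix games. *Operations Research*, 2021.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

I. Anagnostides and T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

Anonymous. Optimizing mechanism parameters for Markov games under policy-space equilibrium constraints. Submitted to ICLR, 2027.

E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613, 2025.

E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

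C. Daskalakis, N. Golowich, N. Haghtalab, and A. Shetty. Smooth Nash equilibria: Algorithms and complexity. arXiv:2309.12226, 2023.

A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

R. Kannan and T. Theobald. Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory*, 2010.

J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.

M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.

C. K. Ling, F. Fang, and J. Z. Kolter. What game are we playing? End-to-end learning in normal and extensive form games. *IJCAI*, 2018.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

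C. J. Maddison, D. Tarlow, and T. Minka. A* sampling. *NeurIPS*, 2014.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.

A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 2005.

A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 2012.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

J. Wang, M. Song, F. Gao, B. Liu, Z. Wang, and Y. Wu. Differentiable arbitrating in zero-sum Markov games. *AAMAS*, 2023.

B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.

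Z. Zheng, I. King, and S. Lu. Bilevel optimization over saddle points of zero-sum Markov games. arXiv:2605.26654, 2026.

## A PROOF OF THEOREM 1 (DIMENSION-FREE ISOLATION)

### A.1 Preliminary Lemmas

Write $q=\mu+\xi$. For $v\in\mathbb R^2$, let $\bar v\in\mathbb R^\Pi$ equal $v_i$ on $\Pi_i$. Below, $S$ always meets both policy sets, $s=|S|$, and $Z_S$ is the set of profiles with support exactly $S$.

The operator $M_S$ is skew-symmetric on a space of dimension $s-2$. If $\sigma_j$ are its singular values, then for $\eta>0$,
$$D_S(\eta):=\det(M_S+\eta\,\mathrm{Id})=\prod_j(\sigma_j^2+\eta^2)^{1/2}.$$

The space $\mathbb R^S$ is the orthogonal sum of $T_S$ and $\{\bar v_S:v\in\mathbb R^2\}$. Let $\nu_S$ be the measure on $Z_S\times\mathbb R^2$ obtained by pulling back Lebesgue measure under $(z,v)\mapsto(z+\bar v)_S$. On this space define
$$\psi=Mz+\bar v,\qquad \alpha_a=e^{-\lambda(\psi_a-\mu_a)},\qquad W=\sum_{a\in\Pi}\alpha_a,$$
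and put
$$\omega_S=\int e^{-W}\prod_{a\in S}(\lambda\alpha_a)\,d\nu_S .$$
At the point $\psi_a$, the variable $q_a$ has distribution function $e^{-\alpha_a}$ and density $\lambda\alpha_ae^{-\alpha_a}$.

**Lemma 1** For every $\eta>0$, we have $\sum_S\omega_SD_S(\eta)\le e^{2\lambda\eta}$.

*Proof.* Put $M'=M+\eta\,\mathrm{Id}$. Call $z$ a solution if each player's support maximizes $q-M'z$. Two solutions satisfy $(z-z')^\top M'(z-z')\le0$, so they coincide. The events "there is a solution with support $S$" are therefore disjoint.

Such an event says that, for some $(z,v)\in Z_S\times\mathbb R^2$, the vector $q$ equals $\psi'=M'z+\bar v$ on $S$ and is at most $\psi'$ elsewhere. The map $(z,v)\mapsto\psi'_S$ is block triangular in the orthogonal decomposition above, with Jacobian $D_S(\eta)$. The event thus has probability $D_S(\eta)\omega'_S$, where $\omega'_S$ is defined using $\alpha'_a=\alpha_ae^{-\lambda\eta z_a}$.

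Since $\sum_az_a=2$, we have $\prod_S\alpha'_a=e^{-2\lambda\eta}\prod_S\alpha_a$. Also $W'\le W$. Hence $\omega'_S\ge e^{-2\lambda\eta}\omega_S$, and summing the probabilities proves the lemma. □

**Lemma 2** There is $s_0=C\lambda^2$ such that $\sum_{|S|=s}\omega_SD_S(\sqrt s)\le e^{-6s}$ for all $s>s_0$.

*Proof.* Let $s\ge4$. There are $s-2\ge s/2$ singular values, and $\sum_j\sigma_j^2\le s^2$. So at least $s/4$ of them satisfy $\sigma_j^2\le4s$. With $\kappa^2=5e^{56}$, it follows that
$$D_S(\kappa\sqrt s)\ge(\kappa^2/5)^{s/8}D_S(\sqrt s)=e^{7s}D_S(\sqrt s).$$
Lemma 1 bounds the sum by $e^{2\lambda\kappa\sqrt s-7s}$. Take $s_0=4\kappa^2\lambda^2$. □

Consider a triple $(S,I,K)$ with $I\cap S=\emptyset$, $K\subseteq S\cup I$ and $|I|=|K|=k$, and put $b=s+k$. Call it a *witness of order $k$* if there are $(z,v)\in Z_S\times\mathbb R^2$ and $u\ge0$, supported in $K$ with $\sum_au_a\le\delta b$, such that
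$$q_a=\psi_a-u_a\quad(a\in S\cup I),\qquad q_a\le\psi_a\quad(a\notin S\cup I). \tag{3}$$

**Lemma 3** Almost surely, every $\delta$-active pattern $(S',B')$ satisfies $S\subseteq S'\subseteq B'\subseteq S\cup I$ for some witness $(S,I,K)$.

*Proof.* Consider the pairs $(z,u)$ such that $z\in Z$ is supported in $S'$, $u\ge0$ is supported in $B'$, and every policy in $B'$ maximizes $q+u-Mz$ for its player. They form a polyhedron in the nonnegative orthant. Taking $u_a=w_a(z)$ on $B'$ shows that it contains a point with $\sum u_a\le\delta|B'|$. Minimizing $\sum u_a$ gives a vertex $(z,u)$ with the same bound.

At this vertex, let $S$ and $K$ be the supports of $z$ and $u$. Let $S\cup I$ be the set of all maximizers, with $I\cap S=\emptyset$, and let $v$ list the two maximum values. Then (3) holds, and $K\subseteq B'\subseteq S\cup I$.

It remains to show $|K|=|I|$. Consider the linear map
$$T_S\times\mathbb R^2\times\mathbb R^K\to\mathbb R^{S\cup I},\qquad(h,v',u')\mapsto(Mh+\bar v'-u')_{S\cup I}.$$
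It is injective, because a nonzero kernel vector would give a segment of the polyhedron through the vertex. If it is not surjective, (3) places $q_{S\cup I}$ in a proper affine subspace determined by $(S,I,K)$. The finite union of these events has probability zero. So the map is almost surely bijective, and $s+|K|=s+|I|$. □

**Lemma 4** Fix $S$, $k\ge0$ and $0<\eta\le\sqrt s$. The expected number of witnesses of order $k$ with first component $S$ is at most
$$\omega_SD_S(\eta)\,e^{\lambda\delta b}\left(3e^3\lambda\delta\,\frac{\sqrt s}{\eta}\Big(\frac bk\Big)^3\right)^k, \tag{4}$$
where the last factor is 1 when $k=0$.

*Proof.* Fix $I$ and $K$, and put $B=S\cup I$. Write $x\in\mathbb R^S$ as $x=h+\bar v_S$ with $h\in T_S$, and define $\Lambda x=(Mh+\bar v)_B$. The Jacobian of $(z,v,u)\mapsto(\psi-u)_B$ is the absolute value of the minor of $\Lambda$ on the rows $B\setminus K$. By the Cauchy–Binet formula, it is at most $\det(\Lambda^\top\Lambda)^{1/2}$.

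To bound this determinant, use the quadratic form
$$Q(x)=\|(\Lambda x)_S\|_2^2+\eta^2\|h\|_2^2 .$$
The $T_S$-component of $(\Lambda x)_S$ is $M_Sh$. Its other component is $\bar v_S$ plus a linear function of $h$. A shear of determinant one therefore gives $\det Q=D_S(\eta)^2$.

For $a\in I$, choose $a'\in S$ belonging to the same player. Then $|(\Lambda x)_a-(\Lambda x)_{a'}|\le2\sqrt s\,\|h\|_2$. By Cauchy–Schwarz,
$$(\Lambda x)_a^2\le(1+4s/\eta^2)\,Q(x).$$
Adding the rank-one form $(\Lambda x)_a^2$ to any form that dominates $Q$ thus multiplies its determinant by at most $2+4s/\eta^2\le9s/\eta^2$. Doing this for all $a\in I$ produces a form that dominates $\|\Lambda x\|_2^2$. So the Jacobian is at most $D_S(\eta)(3\sqrt s/\eta)^k$.

If the Jacobian vanishes, the witness has probability zero. Otherwise we change variables in (3). The density of $q_a$ at $\psi_a-u_a$ is at most $e^{\lambda u_a}\lambda\alpha_ae^{-\alpha_a}$, and $u$ ranges over a simplex of volume $(\delta b)^k/k!$. The probability of the witness is therefore at most
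$$D_S(\eta)\Big(\frac{3\sqrt s}{\eta}\Big)^k\frac{(\delta b)^k}{k!}\,e^{\lambda\delta b}\int e^{-W}\prod_{a\in S\cup I}(\lambda\alpha_a)\,d\nu_S .$$

There are $\binom bk$ choices of $K$ for each $I$, and $\sum_I\prod_{a\in I}\lambda\alpha_a\le(\lambda W)^k/k!$. Translating $v$ along $(1,1)$ scales all the $\alpha_a$ by a common factor, so
$$\int e^{-\vartheta W}\prod_{a\in S}(\lambda\alpha_a)\,d\nu_S=\vartheta^{-s}\omega_S\qquad(\vartheta>0).$$
Differentiating $k$ times at $\vartheta=1$ gives
$$\int\frac{W^k}{k!}e^{-W}\prod_{a\in S}(\lambda\alpha_a)\,d\nu_S=\binom{s+k-1}{k}\omega_S\le\binom bk\omega_S .$$
Finally, $\binom bk\le b^k/k!\le(eb/k)^k$. Combining these estimates gives (4). □

### A.2 Proof of Theorem 1

Take $c$ small enough that $\lambda\delta_0s_0\le1$. Let $n_{s,j}$ be the expected number of witnesses of order $j$ with $|S|=s$.

For $s\le s_0$, apply Lemma 4 with $\eta=1/\lambda$. Here $e^{\lambda\delta(s+j)}\le e^{1+j}$, and $(s+j)/j\le2s_0$ when $j\ge1$. Lemma 1 gives
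$$\sum_{s\le s_0}n_{s,j}\le e^3\,(C\lambda^2s_0^{7/2}\delta)^j\le e^3(C\lambda^9\delta)^j .$$

For $s>s_0$, take $\eta=\sqrt s$. Here $(1+s/j)^{3j}\le e^{3s}$ and $e^{\lambda\delta(s+j)}\le e^{s+j}$. Lemma 2 gives
$$n_{s,j}\le e^{-2s}(C\lambda\delta)^j .$$

In Lemma 3, a witness of order $j$ accounts for at most $3^j$ patterns. Each has $|B'\setminus S'|\le j$ and $|B'|\le s+j$. The left side of (1) is therefore at most
$$\sum_{j\ge k}\sum_s3^je^{(s-s_0)_++j}\,n_{s,j}\le C\sum_{j\ge k}(C\lambda^9\delta)^j .$$
Choose $c$ so that $C\lambda^9\delta_0\le1/2$. This proves (1). □

## B PROOFS OF THEOREM 2 AND PROPOSITION 1

*Proof of Theorem 2.* Let $\mathcal P\supseteq\mathcal P^*$ and fix $\theta$. Every full equilibrium $z$ is supported in $\mathcal P$, so it is a restricted equilibrium.

Conversely, let $z'$ be a restricted equilibrium. By (F3), the segment from $z$ to $z'$ consists of restricted equilibria. The full equilibria on this segment form a nonempty closed set. This set is also relatively open, because at a full equilibrium every policy outside $\mathcal P$ has strictly positive regret. So it is the whole segment, and $\mathcal P$ is exact.

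Choose at most $(CL\lambda^9)^d$ points $\theta_j\in\Theta$ such that every $\theta\in\Theta$ is within $\delta_0/(2L)$ of one of them. Consider an equilibrium at $\theta$, with support $S$ and set of best responses $B$. By (F1), the pattern $(S,B)$ is $\delta_0$-active at the nearby $\theta_j$. Apply Theorem 1 with $k=0$ at each $\theta_j$, using $|B|\le s_0+e^{(|B|-s_0)_+}$. Summing over $j$ gives both bounds. □

*Proof of Proposition 1.* Let $\delta\to0$ in (1) with $k=1$. Almost surely, every $0$-active pattern has $S=B$. So at any equilibrium $z$, the support $S$ equals the set of best responses.

Suppose $M_Sh=0$ for some nonzero $h\in T_S$. Moving $z$ along $h$ keeps each player indifferent on $S$. Eventually a probability reaches zero or a new best response appears. Either event gives a $0$-active pattern with two different sets, which is a contradiction. Hence $M_S$ is invertible.

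For $\theta'$ near $\theta$, the equations $P_S(\xi-M(\theta')z')=0$ and $z'\in z+T_S$ define a continuously differentiable branch. The strict inequalities persist, so this branch consists of equilibria. Each is isolated, and hence unique by (F3). Differentiating gives (2), and Theorem 1 with $k=0$ bounds $\mathbb E|S|$. □

## C PROOF OF THEOREM 3 (FINDING THE POOL)

### C.1 Preliminary Lemma

**Lemma 5** Fix a game, its shocks and $0<\delta\le1$. Suppose every $\delta$-active pattern has $|B\setminus S|\le k$ and $|B|\le m$. Then there is an affine subspace of dimension at most $2k$ such that every profile $z$ is within $\ell_1$-distance $520m^2G(z)/\delta^2$ of it.

*Proof.* Fix an equilibrium $z^0$ and define
$$B=\{a:w_a(z^0)\le\delta/4\},\qquad S=\{a:z^0_a\ge\delta/(16m)\}.$$
The pattern $(\operatorname{supp}z^0,B)$ is $\delta$-active, so $|B|\le m$ and $S$ meets both policy sets. Move each player's mass outside $S$ into $S$. This gives $\hat z$ with $\|\hat z-z^0\|_1\le\delta/8$. By (F1), the regrets at $\hat z$ are at most $\delta/4$ on $S$ and $\delta/2$ on $B$. Hence $|B\setminus S|\le k$.

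Let $T'\subseteq T_S$ be spanned by the right singular vectors of $M_S$ with singular value below $\delta/16$. We claim that $\dim T'\le k$. Fix $a_i\in S\cap\Pi_i$, and consider the polytope of points $z\in\hat z+T'$ satisfying
$$z_a\ge0\quad(a\in S),\qquad g_a(z)\le g_{a_i}(z)+\delta/2\quad(a\in\Pi_i\setminus S,\ i=1,2).$$
It contains $\hat z$. On it, $\|z-\hat z\|_2\le2$, so $\|P_SM(z-\hat z)\|_2\le\delta/8$. Two policies of one player in $S$ therefore have payoffs within $\delta/2$ of each other. Consequently, all policies in $S$ have regret at most $\delta$, and each outside policy whose constraint is tight has regret zero.

A vertex of the polytope has at least $\dim T'$ tight constraints. Its support, paired with the union of $S$ and the tight outside policies, is a $\delta$-active pattern. The two sets in this pattern differ by at least $\dim T'$ policies, which proves the claim.

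Now let $G(z)=\varepsilon$. By (F2), $z$ has mass at most $4\varepsilon/\delta$ outside $B$, and regret at most $16m\varepsilon/\delta$ on $S$. Moving that mass into $B$ gives $z'$ with $\|z'-z\|_1\le8\varepsilon/\delta$ and regret at most $32m\varepsilon/\delta$ on $S$. The regrets at $z^0$ vanish on $S$, so
$$\|P_SM(z'-z^0)\|_2\le32m^{3/2}\varepsilon/\delta .$$

The orthogonal complement of $T'$ in $T_S$ has codimension at most $2k$ in $T_B$. On it, $\|P_SMh\|_2\ge(\delta/16)\|h\|_2$. By the min–max principle, the singular vectors of $P_SM|_{T_B}$ with singular value below $\delta/16$, including its kernel, span a space $T''$ of dimension at most $2k$.

The component of $z'-z^0$ orthogonal to $T''$ has Euclidean norm at most $512m^{3/2}\varepsilon/\delta^2$. It is supported in $B$, so its $\ell_1$ norm is at most $512m^2\varepsilon/\delta^2$. The subspace $z^0+T''$ has the required property. □

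### C.2 Correctness and Pool Size

At a cleared point, every policy outside the pool has regret greater than $2\rho$. By (F1), all best responses lie in the pool at every point within distance $\rho$ of it. Hence each point chosen in Step 2 is an equilibrium of the full game. The points of $\mathcal Q$ are $\rho$-separated in a compact space, so the algorithm terminates.

Let $\Gamma$ be the set of all restricted equilibria $(p,z)$ for the final pool. It is compact and projects onto the parameter space, which is connected through $t=0$. Its fibers are nonempty and convex, so $\Gamma$ is connected.

The distance to $\mathcal Q$ is continuous on $\Gamma$, vanishes on $\mathcal Q\subseteq\Gamma$, and never equals $\rho$. It is therefore less than $\rho$ throughout $\Gamma$. So every restricted equilibrium is a full equilibrium whose best responses all lie in the pool. By (F2), every other full equilibrium of that game is supported on these best responses. Thus the pool is exact.

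Each pool policy has regret at most $2\rho=\delta_0/2$ at some full equilibrium. By (F1), it belongs to a $\delta_0$-active pattern at a point of a fixed $(\delta_0/4)$-net for $D$. Such a net has at most $(CL\lambda^9)^{d+1}$ points. Theorem 1 now bounds $\mathbb E|\mathcal P|$ as in Appendix B.

### C.3 The Number of Cleared Points

Let $R=C_1dL\lambda/\beta$, where $C_1$ is a sufficiently large absolute constant. Set
$$\delta=\delta_0/R,\qquad m=R^3,\qquad\varepsilon=\frac{\rho\delta^2}{4160m^2}.$$
Fix an $(\varepsilon/4)$-net for $D$. It has $n\le R^{C_2d}$ points, for an absolute integer $C_2$ that does not depend on $C_1$. Put $k=(C_2+2)d$.

By Theorem 1 and a union bound, the hypotheses of Lemma 5 fail at some net point with probability at most
$$Cn\,(R^{-k}+e^{s_0-m})\le\beta/3 .$$
Suppose they hold at every net point, and assign each point of $\mathcal Q$ to a net point within $\varepsilon/4$. By (F1), its profile has gap at most $\varepsilon$ in the net game. It therefore lies within $\rho/8$ of the subspace from Lemma 5.

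Profiles assigned to the same net point are at least $\rho-\varepsilon/2\ge3\rho/4$ apart. Their nearest points in the subspace are $(\rho/2)$-separated and lie in an $\ell_1$-ball of radius 5. A volume comparison gives
$$|\mathcal Q|\le n\,(1+20/\rho)^{2k}\le R^{Cd}. \tag{5}$$

### C.4 Implementation by Logit Queries

The variables $\chi_a=e^{-\lambda\xi_a}$ are independent exponentials of mean one. View $\chi_a$ as the first arrival of a unit-rate Poisson process attached to $a$.

For Step 1, run all processes of player $i$ together until the first arrival. The policy is uniform and the time is exponential with rate $|\Pi_i|$. One logit query at $t=0$ supplies the policy and this rate.

When a point is cleared, each player's best payoff is attained in the pool and is therefore known. Let $\ell$ be this payoff minus $2\rho$. A policy $a$ of that player must be added exactly when
$$\chi_a\le\alpha_a:=e^{\lambda(U_a-\ell)}.$$
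One query gives $\sum_a\alpha_a$. Draw a Poisson number of logit samples with this mean, and give each sampled $a$ a uniform time in $[0,\alpha_a]$. Discard samples of pool policies, and samples whose time lies in an interval already inspected for that policy. Each remaining policy joins the pool, with its earliest remaining time as $\chi_a$. Poisson processes on disjoint sets are independent, so this produces the correct joint law of the shocks.

Let $\alpha_a^{\max}$ be the largest time ever inspected for $a$, and put
$$X=\sum_a\min(\chi_a,\alpha^{\max}_a).$$
Until $a$ is discovered, the run does not depend on $\chi_a$. So $a$ is discovered exactly when $\chi_a\le\tau_a$, for a threshold $\tau_a$ independent of $\chi_a$, and its term in $X$ is $\min(\chi_a,\tau_a)$. Since $\mathbb E\min(\chi_a,\tau)=\Pr(\chi_a\le\tau)$ for every $\tau\ge0$, we get $\mathbb EX=\mathbb E|\mathcal P|$.

At a cleared point, no policy has payoff above $\ell+2\rho$. This means $\alpha_a\le e^{2\lambda\rho}\chi_a\le2\chi_a$. Hence the Poisson means for one clearing sum to at most $2X$.

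By Markov's inequality, $X\le x_0:=3\,\mathbb E|\mathcal P|/\beta$ except with probability $\beta/3$. Let $n_0$ be the bound in (5). Among the first $n_0$ clearings, those whose total mean is at most $2x_0$ use at most $2n_0(x_0+1)$ queries in expectation. A second application of Markov's inequality costs another $\beta/3$. With probability at least $1-\beta$, the total number of queries is therefore at most
$$2+6n_0(x_0+1)/\beta\le(2dL\lambda/\beta)^{Cd}. \qquad\square$$

## D PROOFS OF PROPOSITIONS 2 AND 3

Among $N$ shocks, a union bound shows that each of the events $\max\xi_a>(\log N+2)/\lambda$ and $\min\xi_a<-\log(\log N+2)/\lambda$ has probability at most $e^{-2}$. So with probability at least $1/2$,
$$\max_a\xi_a-\min_a\xi_a\le2(\log N+2)/\lambda. \tag{6}$$

*Proof of Proposition 2.* Let $j=\lfloor\lambda/(8d\log\lambda)\rfloor$. The claim is trivial if $j\le1$. Otherwise, give player 2 one policy, and give player 1 the policies $a\in\{1/j,\dots,1\}^d$ with payoff $-\|a-\theta\|_\infty$ on $\Theta=[0,1]^d$. Under (6), the range of player 1's shocks is less than $1/j$. Then $a$ is the unique best response at $\theta=a$, so an exact pool contains all $j^d$ policies. Without shocks, the same argument works for every $j$. □

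*Proof of Proposition 3.* (a) Player 2's payoff vector is
$$\xi_2-A^\top x+(A+A')^\top x .$$
Choose a $\delta_0/(4L)$-net of $\Theta$. At each net point, the last term ranges over a subset of the sup-norm ball of radius 2 in a subspace of dimension at most $r$. Cover this ball by $(C/\delta_0)^r$ balls of radius $\delta_0/4$.

Consider an equilibrium with support $S$. Replace $\theta$ by its net point, and replace the last term by the center of its ball. Regrets change by at most $\delta_0$. So $(S,S)$ is $\delta_0$-active in a zero-sum game with a deterministic bonus shift $\mu$. Sum the bound of Theorem 1 over all net points and centers.

(b) Let both payoff matrices be the identity matrix of order $\lfloor e^{\lambda/4}\rfloor$. For $\lambda\ge11$, the right side of (6), applied to all the shocks, is less than 1. On that event every diagonal pure profile is an equilibrium. □
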